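\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Linear MIMO Precoding for LQG Control with Mean Energy Costs
Is Optimal Only When It Meets the Shannon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a networked control system in which a sensor observes the state of a
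linear plant with nondegenerate Gaussian noise and reports to a controller over
a MIMO Gaussian channel. The control cost is quadratic and the mean transmit
energy is priced. A linear policy that meets the Shannon (rate-distortion) bound
is clearly optimal. We prove the converse: a linear policy that misses this
bound is strictly beaten by another policy with no added delay. This holds for
every finite horizon, in all dimensions, for finite-valued fading known causally
at both ends, and with full, partial or no noiseless output feedback. With time
sharing and a nondegenerate cost, it extends to battery constraints on the mean
energy. For the long-run average cost of a detectable plant over a constant
channel with full feedback, we show that linear precoding, even time-varying, is
optimal if and only if two lists of eigenvalues given by one convex program
coincide. The improving policy is a linear precoder with a \emph{saturation
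alarm}, which reports rare large excursions on the cheapest spatial channel. The
improvement that we certify is strict, but it can be very small.
\end{abstract}

\section{Introduction}

In a networked control system (NCS), the feedback loop is closed over a wireless
link, and the sensor cannot wait for a long codeword. Analog transmission is
therefore attractive: the sensor multiplies its observation by a precoding
matrix and sends the result. Cai and Lau \cite{cai} proposed such a design for a
multi-antenna sensor that harvests its energy. Their precoder minimizes a
one-slot estimation error plus a priced energy term. The solution is an
eigenvalue water-filling that may leave some spatial channels dormant. A limiter
clips rare large states, and their estimator discards the slots in which this
happens.

Any such design raises a basic question. \emph{When is the best linear precoder
the best of all policies?}

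Known positive answers compare a linear policy with a Shannon bound. Uncoded
transmission meets the bound for a scalar Gaussian source and channel
\cite{goblick}, and for a scalar plant with output feedback \cite{bansal}. For
vectors, the best linear codes were found in \cite{pilc,lee}. They meet the
bound only if source and channel are matched, a notion developed in general in
\cite{gastpar}. In \cite{tatikonda}, matching is shown to be sufficient for
linear policies to be optimal in linear quadratic Gaussian (LQG) control, and in
\cite{tanaka1,tanaka2} the relevant bound is computed by convex programming.

These results leave the unmatched case undecided. The Shannon bound is in
general out of reach at zero delay \cite{ingber}, so a linear policy could miss
it and still be the best available. Ordinary variations do not help, because
linear maps satisfy the first-order conditions of the zero-delay problem in all
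dimensions \cite{akyol}. Nonlinear maps are known to win in particular examples
\cite{akyol,yuksel}. The works \cite{han,jin} study when linear codes keep the
error bounded over a MIMO channel, which is a question of stability rather than
optimal cost. Closest in spirit is the recent work of Lu and Li \cite{lu}, who
determine when affine policies are optimal in Witsenhausen's problem
\cite{witsenhausen}. That problem is scalar, has two stages, and charges for
changing the state rather than for transmitted energy.

We show that the unmatched case contains no optimal linear policy. To our
knowledge this was not known even for a single slot. The contributions are as
follows.
\begin{itemize}
\item \textbf{Exact Condition for Optimality of Linear Precoding:} Consider a
finite horizon, priced mean energy, and finite-valued fading known at both ends.
A linear policy is optimal if and only if it meets the Shannon bound, and this
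happens if and only if a water-filling condition holds in every slot
(Theorem~\ref{thm:main}). The sensor may see any fixed subset of the past
channel outputs. Corollary~\ref{cor:battery} treats battery constraints on the
mean energy, with time sharing.
\item \textbf{Spectral Test for the Long-Run Cost:} For a detectable plant, a
constant channel and price, and full feedback, we decide from the problem data
whether the infimum over all linear time-varying policies is the true optimum
(Theorem~\ref{thm:avg}). This is a converse to the matching principle of
\cite{tatikonda}.
\item \textbf{Strict Suboptimality in Classical Cases:} A linear code is never
optimal for a white Gaussian vector over a white channel of another dimension,
however small the positive power (Corollary~\ref{cor:white}). Without a feedback
link, an optimal linear LQG policy for an invertible plant of dimension $d$ can
send at most $d$ scalars in the whole horizon (Corollary~\ref{cor:nofb}).
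\end{itemize}

The main tool combines two things that the design in \cite{cai} leaves unused:
saturation events and spare spatial channels. A Gaussian excursion of $r$
standard deviations carries about $r^2/2$ nats, and for large $r$ one pulse can
report it at the Shannon price per nat. The two halves of this fact are
classical. A threshold far in the tail attains the low-rate slope of the
Gaussian rate-distortion function \cite{marco}, and rare pulses attain the
capacity per unit cost \cite{verdu}. We superpose them on a running linear loop,
and show that a loop which cannot be improved in this way, or by a change of its
gains, already meets the Shannon bound.

\textit{Notations}: $|\cdot|$ is the Euclidean norm, $\mu_1(\cdot)$ the largest
eigenvalue, and $\preceq$ the semidefinite order. We write
$x^n=(x_0,\dots,x_n)$ and $[t]^+=\max(t,0)$. Differential entropy is $\ent$, in
nats. $\mmse(X|U)$ is the covariance matrix of $X-\E[X|U]$. The standard
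Gaussian tail probability is $\psi(r)$.

\section{System Model}

This section describes the plant, the channel, the admissible policies and the
Shannon bound.

\subsection{MIMO Plant and Control Cost}

The state $x_n\in\mathbb{R}^d$ obeys
\[
x_{n+1}=Ax_n+Bu_n+w_n,\qquad n=0,\dots,T-1,
\]
where $x_0\sim\mathcal N(0,\Sigma_0)$, $w_n\sim\mathcal N(0,W)$ and
$\Sigma_0,W\succ0$. For given matrices $L_n$ and $R_n\succ0$, define the
regulation error and its weight by
\[
\rho_n=R_n^{1/2}(u_n-L_nx_n),\qquad \Theta_n=L_n^TR_nL_n .
\]
The control cost is $\E\sum_n|\rho_n|^2$. Remote estimation is the case $B=0$,
$L_n=R_n=I$. The LQG cost with state weight $Q_x\succ0$ and input weight
$Q_u\succ0$ also has this form, up to an additive constant, by completion of
squares. In that case $R_n=Q_u+B^T\Xi_{n+1}B$ and
$L_n=-R_n^{-1}B^T\Xi_{n+1}A$, where $\Xi_n$ solves the control Riccati
recursion.

\subsection{MIMO Channel and Energy Model}

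The sensor sends $s_n\in\mathbb{R}^{N_s}$, and the controller receives
\[
y_n=H_ns_n+z_n,\qquad z_n\sim\mathcal N(0,I_{N_c}).
\]
A complex channel is covered by its real representation. The Gaussian vectors
$x_0,w_n,z_n$ are all independent. Let $\alpha_n\ge0$ be the energy harvested in
slot $n$, and call $\nu_n=(H^n,\alpha^n)$ the environment.

\begin{assumption}\label{as:env}
\emph{(Environment)} The environment takes finitely many values, is independent
of the Gaussian noises, and has $H_n\ne0$. Both ends know $\nu_n$ in slot $n$.
Its dependence over time is arbitrary.
\end{assumption}

Energy has a price $\lambda_n>0$, which is a given function of $\nu_n$. The cost
of a policy $\pi$ is
\begin{equation}\label{eq:J}
J(\pi)=\E\sum_{n<T}\big(|\rho_n|^2+\lambda_n|s_n|^2\big).
\end{equation}
Energy is counted in the mean throughout. A nonzero linear precoder has
unbounded outputs, so it cannot satisfy a sample-path energy limit.

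\subsection{Information Structure}

Fix sets $\mathcal I_n\subseteq\{0,\dots,n-1\}$. The sensor observes
$a_n=(x^n,(y_k)_{k\in\mathcal I_n})$. This includes full feedback, delayed
feedback, and the case $\mathcal I_n=\emptyset$ of no feedback link. A policy
consists of measurable maps
\[
s_n=\gamma_n(a_n),\qquad u_n=\kappa_n(y^n),
\]
which may depend on $\nu_n$. It is \emph{linear} if these maps are linear for
each value of $\nu_n$. Constant offsets only add cost, so affine policies need
no separate treatment. Let $J_\opt$ and $J_\lin$ be the infima of \eqref{eq:J}
over all policies and over linear policies.

\subsection{The Shannon Bound}

Let $\xi_0=x_0$ and $\xi_{n+1}=A\xi_n+w_n$ be the uncontrolled state, and let
\[
C(H,p)=\max\big\{\tfrac12\log\det(I+HQH^T):Q\succeq0,\ \Tr Q\le p\big\}.
\]

\begin{definition}\label{def:sh}
\emph{(Shannon Bound)} $J_\Sh$ is the infimum of
\[
\E\sum_{n<T}\Big(\big|\Theta_n^{1/2}(\xi_n-\E[\xi_n|\tilde y^n,\nu_n])\big|^2
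+\lambda_np_n\Big)
\]
over functions $p_n\ge0$ of $\nu_n$ and random variables $\tilde y_n$ drawn
causally from $(\xi^n,\tilde y^{n-1},\nu_n)$, subject to
$I(\xi^n;\tilde y_n|\tilde y^{n-1})\le C(H_n,p_n)$ given each value of $\nu_n$.
\end{definition}

Under any policy, $x_n-\xi_n$ is a function of the past outputs and the
environment. Taking $\tilde y_n=y_n$ and $p_n=\E[|s_n|^2\,|\,\nu_n]$ gives
\[
J_\Sh\le J_\opt\le J_\lin .
\]

\begin{center}
\fbox{\parbox{0.9\columnwidth}{Challenge: Decide whether $J_\opt=J_\lin$ without
knowing $J_\opt$.}}
\end{center}

\section{Linear Precoding with a Saturation Alarm}\label{sec:alarm}

In this section we construct a nonlinear modification of an arbitrary linear
policy $\pi$ and compute its effect.

Fix a slot $n$ and a value $\nu$ of $\nu_n$ with positive probability. We
condition on $\nu$ and drop the index $n$ from $H$, $s$ and $\lambda$. Run the
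loop along every continuation of $\nu$, with the same Gaussian noises. Stack the
vectors $\rho_k$ for $k\ge n$ and $\sqrt{\lambda_k}\,s_k$ for $k>n$ into one
vector $\zeta$, weighting each continuation by the square root of its
conditional probability. Then $\zeta$ is Gaussian, and the cost from slot $n$
onward is $\lambda\E|s|^2+\E|\zeta|^2$.

An alarm has three parameters:
\begin{itemize}
\item a \emph{trigger} $V$, which is a scalar linear function of $a_n$ with unit
variance;
\item a \emph{pulse} $b\in\mathbb{R}^{N_s}$;
\item a \emph{detector} $Y$, which is a scalar linear function with
$\Var Y(y^n)=1$.
\end{itemize}
They define a deterministic reference trajectory. Its past is
$\bar x^n=\E[x^nV]$ and $\bar y^{n-1}=\E[y^{n-1}V]$. In slot $n$ it has
$\bar s_n=b$ and $\bar y_n=Hb$, and later $\bar s_k=0$ and $\bar y_k=0$. For
$k\ge n$ it is regulated perfectly: $\bar u_k=L_k\bar x_k$ and
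$\bar x_{k+1}=A\bar x_k+B\bar u_k$. Let $\bar a_k$ be the corresponding sensor
observation.

Suppose that $Y(\bar y^n)=1+2\delta$ with $\delta>0$. For a range $r>0$, define
the saturation event and the detection event
\[
\mathcal E=\{V>r\},\qquad \mathcal D=\{Y(y^n)>(1+\delta)r\},
\]
where $\mathcal D$ uses the outputs actually received. The policy $\pi_r$ agrees
with $\pi$, except that after $\nu$, for all $k\ge n$,
\begin{equation}\label{eq:shift}
s_k=r\bar s_k+\gamma_k(a_k-r\bar a_k)\ \text{ on }\mathcal E,\qquad
u_k=r\bar u_k+\kappa_k(y^k-r\bar y^k)\ \text{ on }\mathcal D .
\end{equation}
Each end uses only its own observations, and the alarm is not acknowledged.

\begin{lemma}\label{lem:alarm}
\emph{(Effect of the Alarm)} Let the prices be nonnegative and let
$Y(\bar y^n)>1$. As $r\to\infty$, passing from $\pi$ to $\pi_r$ changes the
conditional cost by
\begin{equation}\label{eq:gain}
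r^2\psi(r)\Big(\lambda|b|^2-\lambda|\E[sV]|^2-|\E[\zeta V]|^2+o(1)\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:alarm}.
\end{IEEEproof}

We now choose the pulse. Suppose that $\lambda>0$ and that $s$ is independent of
$y^{n-1}$. Let $Q$ be the covariance of $s$, and put
\begin{equation}\label{eq:beta}
\beta=\lambda\big/\mu_1\big(H^T(I+HQH^T)^{-1}H\big).
\end{equation}
Thus $2\beta$ is the marginal cost of one nat on the cheapest spatial channel.
Let $f$ be a unit eigenvector for this eigenvalue, let
$\tau^2=\Var(V|y^{n-1})>0$, and take
\begin{equation}\label{eq:detector}
b=cf,\qquad
Y=\E[V|y^{n-1}]+\tau\sqrt{\beta/\lambda}\;f^TH^T(I+HQH^T)^{-1}y_n .
\end{equation}
Then $Y$ has unit variance and
$Y(\bar y^n)=1-\tau^2+\tau c\sqrt{\lambda/\beta}$. This exceeds one whenever
$c>\tau\sqrt{\beta/\lambda}$. If $\pi$ is optimal, Lemma~\ref{lem:alarm}
therefore gives the \emph{alarm inequality}
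\begin{equation}\label{eq:alarm}
\lambda|\E[sV]|^2+|\E[\zeta V]|^2\le\beta\Var(V|y^{n-1}).
\end{equation}
By scaling, it holds for every linear function $V$ of $a_n$ with positive
conditional variance.

\section{Optimality of Linear MIMO Precoding}

This section identifies the linear policies that no alarm can improve.

\subsection{Matched Policies}

A linear policy is an \emph{innovation policy} if, given the environment,
\[
s_n=F_ne_n,\qquad e_n=x_n-\E[x_n|y^{n-1}],\qquad u_n=L_n\E[x_n|y^n]
\]
almost surely, for precoders $F_n$ that depend on $\nu_n$. Its prior, posterior
and input covariances satisfy
\begin{equation}\label{eq:forward}
P_n^{-1}=\Sigma_n^{-1}+F_n^TH_n^TH_nF_n,\qquad
\Sigma_{n+1}=AP_nA^T+W,\qquad Q_n=F_n\Sigma_nF_n^T .
\end{equation}
The weights of the posterior and prior errors in the remaining cost are given by
$Z_T=0$ and
\begin{equation}\label{eq:backward}
S_n=\Theta_n+A^T\E[Z_{n+1}|\nu_n]A,\qquad
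Z_n=\lambda_nF_n^TF_n+\Sigma_n^{-1}P_nS_nP_n\Sigma_n^{-1}.
\end{equation}

\begin{definition}\label{def:match}
\emph{(Matched Policy)} An innovation policy is matched if, in every slot and
for almost every environment, some $\beta_n>0$ satisfies both of the following.
\begin{itemize}
\item[(M1)] If $H_n^TH_n=\sum_jh_j^2f_jf_j^T$ with orthonormal $f_j$, then
$Q_n=\sum_{h_j>0}[\beta_n/\lambda_n-h_j^{-2}]^+f_jf_j^T$.
\item[(M2)] The matrix $M_n=\beta_nP_n^{-1}-S_n$ satisfies $M_n\succeq0$ and
$M_n(\Sigma_n-P_n)=0$.
\end{itemize}
\end{definition}

Condition (M1) is water-filling over the channel. Condition (M2) is reverse
water-filling over the plant error, with weight $S_n$ and the same level
$\beta_n$.

\begin{lemma}\label{lem:nec}
\emph{(Necessity of Matching)} A linear policy with $J(\pi)=J_\opt$ is a matched
innovation policy.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

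The reverse implication is the expected one. For scalar plants it follows from
the entropy power inequality \cite{bansal,tatikonda,khina}. We include a proof
of the vector form that we need.

\begin{lemma}\label{lem:suf}
\emph{(Sufficiency of Matching)} A matched innovation policy has
$J(\pi)=J_\Sh$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:suf}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
\emph{(Optimality of Linear Precoding)} Consider a finite horizon, positive
prices and any feedback sets $\mathcal I_n$, under Assumption~\ref{as:env}. For
a linear policy $\pi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $J(\pi)=J_\opt$;
\item[(ii)] $\pi$ is a matched innovation policy;
\item[(iii)] $J(\pi)=J_\Sh$.
\end{enumerate}
Moreover, $J_\lin$ is attained. Hence either $J_\Sh=J_\opt=J_\lin$ or
$J_\opt<J_\lin$.
\end{theorem}
\begin{IEEEproof}
The equivalence follows from Lemmas~\ref{lem:nec} and~\ref{lem:suf} and from
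$J_\Sh\le J_\opt$. Under a linear policy and a fixed environment, $(x^n,y^n)$ is
the image of the noises under a block triangular map with identity diagonal. Its
covariance therefore has a positive determinant that does not depend on the
policy. A bound on $J$ bounds the second moments of all signals, by induction on
$n$. The covariances are then uniformly positive definite, so the coefficients
of $\gamma_n$ and $\kappa_n$ are bounded. Since $J$ is continuous in these
finitely many coefficients, the minimum is attained.
\end{IEEEproof}

\begin{remark}
\emph{(Comparison with Eigenvalue Water-Filling)} The best one-slot linear
precoder \cite{lee,cai} pairs a mode of weighted variance $\sigma_i$ with a
channel of gain $h_i$. An active pair is left with error
$\sqrt{\lambda\sigma_i}/h_i$. When some pair is active, this precoder is optimal
among all maps exactly when these errors have a common value $\beta$, every
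dormant mode has $\sigma_i\le\beta$, and every dormant channel has
$\lambda/h_j^2\ge\beta$.
\end{remark}

\subsection{Battery Constraints}

Replace the prices by a battery of capacity $\theta$ with initial charge
$E_0\in(0,\theta]$. The mean energies $p_n=\E[|s_n|^2\,|\,\nu_n]$ must satisfy
\begin{equation}\label{eq:battery}
p_n\le E_n,\qquad E_{n+1}=\min\{E_n-p_n+\alpha_n,\theta\}.
\end{equation}
Here we allow time sharing: a common random seed selects one of finitely many
policies, and $p_n$ is averaged over the seed. Let $D_\Sh$ be the bound of
Definition~\ref{def:sh} with the price term replaced by the constraint
\eqref{eq:battery}.

\begin{corollary}\label{cor:battery}
\emph{(Energy Harvesting Sensor)} Suppose that $L_n\ne0$ for all $n$. A feasible
linear policy, or a feasible mixture of linear policies, minimizes
$\E\sum_{n<T}|\rho_n|^2$ under \eqref{eq:battery} if and only if its cost is
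$D_\Sh$.
\end{corollary}

\subsection{Two Classical Cases}

\begin{corollary}\label{cor:nofb}
\emph{(No Feedback Link)} In Theorem~\ref{thm:main}, let
$\mathcal I_n=\emptyset$ and let every $A+BL_n$ be invertible. If a linear
policy is optimal, then $s_n=F_nx_n$ and $\sum_n\rank F_n\le d$ almost surely.

In particular, consider the LQG cost with $(A,B)$ stabilizable and $A$
invertible with an eigenvalue of modulus greater than one. If $\lambda_n$ and
$1/\mu_1(H_n^TH_n)$ are uniformly bounded, then $J_\opt<J_\lin$ for all large
$T$.
\end{corollary}

\begin{corollary}\label{cor:white}
\emph{(Bandwidth Mismatch)} Let $x\sim\mathcal N(0,I_d)$ be sent once over
$y=s+z$, with $z\sim\mathcal N(0,I_N)$ and $\E|s|^2\le p$. If $d\ne N$, then for
every $p>0$ some deterministic code has strictly smaller mean square error than
the best linear code.
\end{corollary}

The three corollaries are proved in Appendix~\ref{app:cor}.

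\section{Long-Run Performance Analysis}

A strict gap at every finite horizon could still vanish on average, and the best
linear policy need not be time-invariant. This section deals with both points.

\subsection{A Spectral Test}

Let $H\ne0$, $\lambda>0$, $L$ and $R$ be constant, and let $(L,A)$ be
detectable. Assume full feedback. Put $\Theta=L^TRL$ and
\[
\bar J(\pi)=\limsup_{T\to\infty}\frac1T\,
\E\sum_{n<T}\big(|\rho_n|^2+\lambda|s_n|^2\big).
\]
For the stabilizing LQG gain, detectability is automatic. In that case $\bar J$
is the excess over the full-information LQG cost whenever $\E|x_T|^2=o(T)$.

Let $\bar J_\opt$ and $\bar J_\lin$ be the infima over all policies and over all
linear, possibly time-varying, policies. Combining the stationary
rate-distortion program of \cite{tanaka1,tanaka2} with the channel capacity
gives
\begin{equation}\label{eq:program}
\begin{aligned}
\bar J_\Sh=\min_{P\succ0,\ Q\succeq0}\quad&\Tr(\Theta P)+\lambda\Tr Q\\
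\text{s.t.}\quad&P\preceq APA^T+W,\qquad \phi(P)\le\log\det(I+HQH^T),
\end{aligned}
\end{equation}
where $\phi(P)=\log\det(APA^T+W)-\log\det P$.

\begin{theorem}\label{thm:avg}
\emph{(Long-Run Optimality of Linear Precoding)} Under the assumptions of this
subsection, \eqref{eq:program} is a convex program with a unique solution
$(P_*,Q_*)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\bar J_\lin=\bar J_\opt$;
\item[(ii)] $\bar J_\lin=\bar J_\Sh$;
\item[(iii)] $(AP_*A^T+W)P_*^{-1}$ and $I+HQ_*H^T$ have the same eigenvalues
greater than one, counted with multiplicity.
\end{enumerate}
When they hold, a linear time-invariant policy is optimal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:avg}.
\end{IEEEproof}

The rate constraint in \eqref{eq:program} is tight, so the two matrices in (iii)
always have the same determinant. This gives two simple design rules.
\begin{itemize}
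\item \textsl{Real channel of rank one:} Linear precoding is optimal if and only
if $AP_*A^T+W-P_*$ has rank at most one.
\item \textsl{Complex channel:} The eigenvalues of $I+HQ_*H^T$ come in pairs.
Hence linear precoding is never optimal for an unstable real scalar plant.
\end{itemize}

\subsection{Application Example}

\begin{example}
\emph{(Two Decoupled Modes)} Consider remote estimation with
$A=\mathrm{diag}(a_1,a_2)$, $a_1=1.6$, $W=I$ and $\lambda=1$. By sign symmetry
and uniqueness, $P_*$ is diagonal. Let $\beta$ be the multiplier of the rate
constraint. The optimality conditions of \eqref{eq:program} are as follows. An
active mode has eigenvalue $t_i=a_i^2+1/(P_*)_{ii}$ with
$\beta(t_i-a_i^2)^2=t_i$. A mode is dormant exactly when $|a_i|<1$ and
$(1-a_i^2)^{-2}\le\beta$. An active channel has eigenvalue $\beta h_j^2$. A mode
and a channel with the same eigenvalue therefore satisfy
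$\beta=(a_i^2+h_j)/h_j^2$.

For a scalar channel of unit gain, linear precoding is optimal if and only if
the second mode is dormant. Then $\beta=3.56$, so the condition is
$a_2^2\le1-1/\sqrt{3.56}\approx0.47$.

Now take $a_2=1.1$ and a real channel $H=\mathrm{diag}(4,h)$ with $h>0$, using
the plant modes and first gain of the example in \cite{cai}. Both modes are
active. The two possible pairings give
\[
\frac{2.56+4}{16}=\frac{1.21+h}{h^2}\qquad\text{or}\qquad
\frac{1.21+4}{16}=\frac{2.56+h}{h^2}.
\]
So linear precoding is optimal for exactly two gains, $h\approx3.33$ and
$h\approx4.73$.
\end{example}

\section{Conclusion}

For finite-horizon LQG control over a MIMO Gaussian channel with priced mean
energy and finite-valued fading, the classical sufficient condition for
optimality of a linear policy is also necessary. For the long-run cost over a
constant channel with full feedback, it reduces to a comparison of two spectra.
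The proof uses rare events, so the gain it certifies is of order $r^2\psi(r)$
for a possibly large $r$. We have not determined the true size of
$J_\lin-J_\opt$ or the optimal nonlinear policy. Continuous fading laws, and the
long-run cost with fading or without feedback, are also left open.

\appendices

\section{Proof of Lemma \ref{lem:alarm}}\label{app:alarm}

Write the noises in terms of a standard Gaussian vector $\omega$. Under $\pi$,
each signal is a linear function $X(\omega)$. We have $V=v^T\omega$ with
$|v|=1$, and $X(v)=\E[XV]$. The vector $v$ has no component along $z_k$ or $w_k$
for $k\ge n$.

Suppose that both ends use \eqref{eq:shift}. By induction on time, every signal
then equals $r\bar X+X(\omega-rv)$. The reference trajectory contributes nothing
to $\zeta$. So the vector $\chi=(\sqrt\lambda\,s,\zeta)$ becomes $\chi+rm$,
where
\[
m=(\sqrt\lambda\,b,0)-\chi(v).
\]
Each map in \eqref{eq:shift} is the original map plus a constant proportional to
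$r$. By superposition, the value of $\chi$ under $\pi_r$ is, on every sample
path,
\begin{equation}\label{eq:superpose}
\chi'=\chi+r(\one_{\mathcal E}m_1+\one_{\mathcal D}m_2),\qquad m_1+m_2=m,
\end{equation}
with deterministic $m_1,m_2$ that do not depend on $r$.

Let $\mathcal B$ be the event that exactly one of $\mathcal E$ and $\mathcal D$
occurs. Off $\mathcal E$ the outputs $y^n$ are unchanged, so
$\Pr(\mathcal D\setminus\mathcal E)\le\psi((1+\delta)r)$. On $\mathcal E$ the
detector equals $(1+2\delta)r+Y(y^n(\omega-rv))$. The last term has a bounded
second moment given $\mathcal E$, because $V-r$ does and the part of $\omega$
orthogonal to $v$ is independent of $\mathcal E$. Chebyshev's inequality gives
$\Pr(\mathcal E\setminus\mathcal D)=O(\psi(r)/(\delta r)^2)$. Hence
$\Pr(\mathcal B)=o(\psi(r))$.

Since $\E[\chi|V]=\chi(v)V$ and $\E[V\one_{\mathcal E}]=r\psi(r)(1+o(1))$,
\begin{align*}
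\E|\chi+r\one_{\mathcal E}m|^2-\E|\chi|^2
&=r^2\psi(r)\big(2m^T\chi(v)+|m|^2+o(1)\big)\\
&=r^2\psi(r)\big(\lambda|b|^2-|\chi(v)|^2+o(1)\big).
\end{align*}
The difference between $|\chi'|^2$ and $|\chi+r\one_{\mathcal E}m|^2$ is at most
$\one_{\mathcal B}(2r|N|+O(r^2))$, where $N=m_2^T\chi$ is Gaussian with some
variance $\sigma^2$. Also
\[
\E[|N|\one_{\mathcal B}]\le2\sigma r\Pr(\mathcal B)
+\E[|N|\one_{\{|N|>2\sigma r\}}]=o(r\psi(r)).
\]
This proves \eqref{eq:gain}. The error terms are uniform as long as $\delta$ is
bounded away from zero and $|m_1|,|m_2|,|\chi(v)|,\sigma$ are bounded.

\section{Proof of Lemma \ref{lem:nec}}\label{app:nec}

We use the notation of Section~\ref{sec:alarm}. As noted in the proof of
Theorem~\ref{thm:main}, $(x^n,y^n)$ has a nonsingular covariance under any
linear policy.

\emph{Step 1: Linear variations.} The input $s$ affects later signals only
through $y_n$. So $\zeta=Gy_n+\zeta^\circ$ for a matrix $G$, where $\zeta^\circ$
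is linear in $(x^n,y^{n-1})$ and the noises that follow $z_n$. In particular
$\E[\zeta z_n^T]=G$.

We may add to $s$ a small multiple of any linear function $V$ of $a_n$, in any
direction. We may also multiply $y_n$ by a matrix close to the identity wherever
it is used. Optimality gives
\begin{align}
\lambda\E[sV]+H^TG^T\E[\zeta V]&=0,\label{eq:v1}\\
G^T\E[\zeta y_n^T]=G^T\E[\zeta s^T]H^T+G^TG&=0.\label{eq:v2}
\end{align}
Taking for $V$ the components of $s$, we obtain
$\lambda Q=-H^TG^T\E[\zeta s^T]$, and hence
\[
\lambda QH^TH=H^TG^TGH .
\]
The right side is symmetric, so $Q$ commutes with $H^TH$. Also, the range of $Q$
lies in that of $H^T$.

Choose a common orthonormal eigenbasis $f_j$ of $H^TH$ and $Q$, with eigenvalues
$h_j^2$ and $q_j$. Then $q_j=0$ when $h_j=0$. For $h_j>0$ put $g_j=Hf_j/h_j$ and
$\eta_j=\E[\zeta\,f_j^Ts]$. The last display and \eqref{eq:v1} give
\begin{equation}\label{eq:two}
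|Gg_j|^2=\lambda q_j,\qquad h_j\eta_j^TGg_j=-\lambda q_j .
\end{equation}
By \eqref{eq:v2}, $Gg=0$ whenever $H^Tg=0$. Finally, \eqref{eq:beta} becomes
$\beta=\lambda\min_{h_j>0}(q_j+h_j^{-2})$.

\emph{Step 2: Orthogonality and (M1).} We prove $\E[\zeta y_n^T]=0$ by forward
induction on $n$. The vector $\zeta$ of each earlier slot contains a positive
multiple of $s_n$. By the induction hypothesis, $s_n$ is therefore independent
of $y^{n-1}$, and \eqref{eq:alarm} applies.

If $q_j>0$, take $V=f_j^Ts$ in \eqref{eq:alarm}. This gives
$\lambda q_j^2+|\eta_j|^2\le\beta q_j$. Together with \eqref{eq:two},
\begin{equation}\label{eq:squeeze}
0\le|h_j\eta_j+Gg_j|^2=h_j^2|\eta_j|^2-\lambda q_j
\le h_j^2q_j\big(\beta-\lambda(q_j+h_j^{-2})\big)\le0 .
\end{equation}
So equality holds throughout. Thus $\lambda(q_j+h_j^{-2})=\beta$ on every active
channel, which is (M1), and \eqref{eq:alarm} is tight for this $V$. Moreover
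$\E[\zeta\,g_j^Ty_n]=h_j\eta_j+Gg_j=0$. In all remaining output directions,
$y_n$ is pure noise and $G$ vanishes by Step~1. This completes the induction.

\emph{Step 3: The policy is an innovation policy.} By Step~2, $\rho_n$ is
uncorrelated with $y^n$, so $u_n=L_n\E[x_n|y^n]$. Since $y_n$ is independent of
$y^{n-1}$, the posterior error is $\varepsilon_n=e_n-K_ny_n$ for some gain
$K_n$. Also $\rho_n=-R_n^{1/2}L_n\varepsilon_n$ and
$e_{n+1}=A\varepsilon_n+w_n$.

Assume by backward induction that $s_k=F_ke_k$ for all $k>n$. Then
$\varepsilon_k=P_k\Sigma_k^{-1}e_k-K_kz_k$ for $k>n$. Consequently $\zeta$
equals $\Lambda\varepsilon_n$ plus later noises, where $\Lambda^T\Lambda=S_n$ by
\eqref{eq:backward}. Hence $G=-\Lambda K_n$. The conditional mean of
$\lambda s+H^TG^T\zeta$ given $(x^n,y^{n-1})$ is
\[
\lambda s-H^TK_n^TS_n(e_n-K_nHs).
\]
It is uncorrelated with $x^n$ by \eqref{eq:v1}. It is uncorrelated with
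$y^{n-1}$ because $s$ and $e_n$ are. So it is zero. As
$\lambda I+H^TK_n^TS_nK_nH$ is invertible, $s=F_ne_n$ for some $F_n$.

\emph{Step 4: (M2).} Drop the index $n$. By the matrix inversion lemma,
\[
\Sigma-P=\Sigma F^TH^T(I+HQH^T)^{-1}HF\Sigma .
\]
Under (M1), $H^T(I+HQH^T)^{-1}H$ acts as $\lambda/\beta$ on the range of $F$.
Therefore (M1) and \eqref{eq:backward} imply
\begin{equation}\label{eq:identity}
\beta(\Sigma-P)=\lambda\Sigma F^TF\Sigma,\qquad
\Sigma(\beta\Sigma^{-1}-Z)\Sigma=P(\beta P^{-1}-S)P .
\end{equation}
For $V=c^Tx_n$, and likewise for $V=c^Te_n$, the two sides of \eqref{eq:alarm}
are $c^T\Sigma Z\Sigma c$ and $\beta c^T\Sigma c$. Hence
$M'=\beta\Sigma^{-1}-Z\succeq0$. By Step~2 there is equality for $c=F^Tf_j$, so
$M'\Sigma F^T=0$. The first identity in \eqref{eq:identity} gives
$M'(\Sigma-P)=0$. Then $\Sigma M'\Sigma=PM'P$, and the second identity gives
$M'=\beta P^{-1}-S$. This is (M2).

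\section{Proof of Lemma \ref{lem:suf}}\label{app:suf}

We follow the proof of the entropy power inequality by Verd\'u and Guo
\cite{verduguo}, but keep the error matrices instead of their traces. Related
matrix-valued integrals appear in \cite{eldan}.

Let $X\in\mathbb{R}^d$ have a finite second moment and finite $\ent(X|U)$. For
$\Pi\succ0$ and independent $N_t\sim\mathcal N(0,\Pi/t)$, define
\[
\Delta(X|U;\Pi)=\int_0^\infty
\Big(\mmse(X|U,X+N_t)-\frac{\Pi}{1+t}\Big)dt .
\]
It has the following properties.
\begin{enumerate}
\item[(a)] $\Delta(X|U;\Pi)\preceq\mmse(X|U)-\Pi$.
\item[(b)] $\Tr(\Pi^{-1}\Delta(X|U;\Pi))=2\ent(X|U)-\log\det(2\pi e\Pi)$.
\item[(c)] If $w\sim\mathcal N(0,W)$ is independent of $(X,U)$, then
$\Delta(AX+w|U;A\Pi A^T+W)\succeq A\Delta(X|U;\Pi)A^T$.
\item[(d)] If $P\preceq\Sigma$, $M\succeq0$ and $M(\Sigma-P)=0$, then
$\Tr(M\Delta(X|U,U';P))\le\Tr(M\Delta(X|U;\Sigma))$.
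\end{enumerate}

For (a), the estimator $(\E[X|U]+t(X+N_t))/(1+t)$ shows that the integrand is at
most $(\mmse(X|U)-\Pi)/(1+t)^2$. Property (b) is the MMSE representation of
differential entropy \cite{gsv,verduguo}, applied to $\Pi^{-1/2}X$ given $U$.
Together, these two facts show that the integral converges absolutely.

For (c), reveal both $X+N_t$ and $w+N_t'$, with independent
$N_t'\sim\mathcal N(0,W/t)$. This is at least as informative as
$AX+w+AN_t+N_t'$, and it leaves the error covariance
$A\mmse(X|U,X+N_t)A^T+W/(1+t)$. For (d), more conditioning and less noise reduce
the error covariance, while $\Tr(MP)=\Tr(M\Sigma)$.

Now take any $(\tilde y_n,p_n)$ admissible in Definition~\ref{def:sh}. Given
$\nu_n$, put
\[
\Delta_n^-=\Delta(\xi_n|\tilde y^{n-1};\Sigma_n),\qquad
\Delta_n=\Delta(\xi_n|\tilde y^n;P_n),\qquad
\tilde P_n=\mmse(\xi_n|\tilde y^n).
\]
The entropies are finite, because $\Sigma_0,W\succ0$ and the rates are finite.
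By (M2) and \eqref{eq:identity},
\[
S_n=\beta_nP_n^{-1}-M_n,\qquad Z_n=\beta_n\Sigma_n^{-1}-M_n .
\]
Also $\det(\Sigma_nP_n^{-1})=\det(I+H_nQ_nH_n^T)$. Properties (b) and (d) give
\begin{align*}
\Tr(S_n\Delta_n)-\Tr(Z_n\Delta_n^-)
&\ge\beta_n\log\det(I+H_nQ_nH_n^T)
-2\beta_nI(\xi_n;\tilde y_n|\tilde y^{n-1})\\
&\ge\lambda_n(\Tr Q_n-p_n).
\end{align*}
The last step holds because, by (M1), $Q_n$ maximizes
$\beta_n\log\det(I+H_nQH_n^T)-\lambda_n\Tr Q$ over $Q\succeq0$. Using (a), (c),
\eqref{eq:backward} and $\Theta_n,Z_{n+1}\succeq0$, we obtain
\begin{equation}\label{eq:dissipation}
\Tr(\Theta_n(\tilde P_n-P_n))+\lambda_n(p_n-\Tr Q_n)
\ge\Tr(Z_n\Delta_n^-)-\E\big[\Tr(Z_{n+1}\Delta_{n+1}^-)\,\big|\,\nu_n\big].
\end{equation}
Take expectations and sum over $n$. Since $\Delta_0^-=0$ and $Z_T=0$, the right
side sums to zero. Hence $J_\Sh\ge J(\pi)$.

\section{Proofs of the Corollaries}\label{app:cor}

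\subsection{Corollary \ref{cor:battery}}

Put $\theta_0=E_0$ and $\theta_m=\theta$ for $m>0$. Then \eqref{eq:battery} is
equivalent to the finitely many linear inequalities
\[
\sum_{k=m}^np_k\le\theta_m+\sum_{k=m}^{n-1}\alpha_k,\qquad m\le n,
\]
along all environments. The silent policy satisfies them strictly. Time sharing
makes the set of achievable costs and energies convex. Let $D_\opt$ be the
optimal cost. Including the seed in $\tilde y_0$ shows that
$D_\Sh\le D_\opt$, which proves the ``if'' part.

By Lagrange duality there are prices $\lambda_n\ge0$ and a constant $c$ such
that $J_\opt=D_\opt+c$, and such that $\E\sum_n\lambda_np_n\le c$ for all
feasible energies. Every policy used by an optimal mixture therefore minimizes
$J$. Suppose that one such policy $\pi$ is linear.

We claim that all prices are positive. Otherwise, take a value of $\nu_n$ with
zero price whose predecessors have positive prices. Steps 1 and 2 of
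Appendix~\ref{app:nec} apply to these predecessors, so $\rho_n$ is uncorrelated
with $y^{n-1}$. In slot $n$ an arbitrarily large pulse is free, so
Lemma~\ref{lem:alarm} forces $\E[\zeta V]=0$ for every linear function $V$ of
$a_n$. Then \eqref{eq:v2} gives $G=0$, and so $\E[\zeta y_n^T]=0$. Thus $\rho_n$
is a linear function of $(x_n,y^n)$ that is uncorrelated with it. Hence
$L_nx_n=u_n$. This is impossible, since $L_n\ne0$ and $(x_n,y^n)$ has a
nonsingular covariance.

Theorem~\ref{thm:main} now gives $D_\opt+c=J(\pi)=J_\Sh\le D_\Sh+c$.

\subsection{Corollary \ref{cor:nofb}}

By Theorem~\ref{thm:main}, $s_n=F_n(x_n-\E[x_n|y^{n-1}])$. It is also a linear
function of $x^n$ alone. Since $(x^n,y^{n-1})$ has a nonsingular covariance,
$F_n\E[x_n|y^{n-1}]=0$.

Let $X_n$ be the covariance of $\E[x_n|y^{n-1}]$. Its range lies in $\ker F_n$,
and
\[
X_{n+1}=(A+BL_n)(X_n+\Sigma_n-P_n)(A+BL_n)^T .
\]
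By \eqref{eq:identity}, $\Sigma_n-P_n$ has the same range as $\Sigma_nF_n^T$,
which meets $\ker F_n$ only in zero. So
$\rank X_{n+1}=\rank X_n+\rank F_n$, and the first claim follows.

For the LQG cost, $A+BL_n=(I+BQ_u^{-1}B^T\Xi_{n+1})^{-1}A$ is invertible. An
optimal linear policy would thus have a silent run of at least $(T-d)/(d+1)$
slots in every environment. Along this run $\Tr P_n$ grows exponentially. Since
$Q_x\succ0$ and the constant from completing squares is $O(T)$, $J(\pi)$ would
be exponential in $T$. But $J_\Sh=O(T)$, as one sees by taking Gaussian
$\tilde y_n$ that keep the posterior covariance at a small fixed multiple of
$I$. For large $T$ this contradicts Theorem~\ref{thm:main}.

\subsection{Corollary \ref{cor:white}}

Let $k=\min(d,N)$ and $q=p/k$. By Jensen's inequality, a best linear code sends
$k$ coordinates with power $q$ each. Its error $D(p)=d-k+k/(1+q)$ is convex in
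$p$. Put $\lambda=-D'(p)=(1+q)^{-2}$.

If $d>N$, let $V$ be an unsent coordinate. The left side of \eqref{eq:alarm} is
$1$, while $\beta=(1+q)^{-1}$. If $d<N$, let $V$ be a sent coordinate. The left
side is $(1+q)^{-1}$, while a dormant channel gives $\beta=(1+q)^{-2}$. In both
cases \eqref{eq:alarm} fails, so an alarm strictly lowers the priced cost.

It remains to meet the power limit exactly. For large $r$, the improvement holds
simultaneously for the linear codes of all powers $p'$ in a fixed neighborhood
of $p$, each with price $-D'(p')$. The power of the modified code is continuous
in $p'$ and tends to $p'$ uniformly as $r\to\infty$. So it equals $p$ for some
$p'$. The error of that code is less than $D(p')+D'(p')(p-p')\le D(p)$.

\section{Proof of Theorem \ref{thm:avg}}\label{app:avg}

By detectability, $A+\Gamma L$ is Schur stable for some $\Gamma$. Writing
$A=(A+\Gamma L)-\Gamma L$, we find $\Omega\succ0$, $\vartheta\in(0,1)$ and
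$c_0>0$ with $A^T\Omega A\preceq\vartheta\Omega+c_0\Theta$. Thus, for
$P\succeq0$,
\begin{equation}\label{eq:detect}
\Tr(\Omega(APA^T+W))\le\vartheta\Tr(\Omega P)+c_0\Tr(\Theta P)+\Tr(\Omega W).
\end{equation}

\emph{Step 1: The convex program, and (ii)$\Rightarrow$(i).} This step follows
\cite{tanaka1,tanaka2}. We have
\[
\phi(P)=\log\det W-\log\det\big((P^{-1}+A^TW^{-1}A)^{-1}\big).
\]
The inner matrix is a concave and injective function of $P$, so $\phi$ is
strictly convex. By \eqref{eq:detect} and the rate constraint, the sublevel sets
of \eqref{eq:program} are compact, so a minimizer exists. Since $\phi\ge0$ on
the feasible set, any slack in the rate constraint would allow $Q$ to be scaled
down. Hence that constraint is tight at every minimizer. Strict convexity then
makes $P_*$ unique, and $Q_*$ is the water-filling covariance for its rate.

Take any policy with finite $\bar J$. Put $\tilde P_n=\mmse(\xi_n|y^n)$ and
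$\tilde Q_n=\E[s_ns_n^T]$. Then $\tilde P_{n+1}\preceq A\tilde P_nA^T+W$. By
\eqref{eq:detect}, the time averages of $(\tilde P_n,\tilde Q_n)$ are bounded.
The Gaussian maximum entropy bound gives
\begin{align*}
2\ent(\xi_{n+1}|y^n)-2\ent(\xi_n|y^n)
&=2\ent(w_n)-2\ent(\xi_n|\xi_{n+1},y^n)\ge\phi(\tilde P_n),\\
2\ent(\xi_n|y^{n-1})-2\ent(\xi_n|y^n)&\le\log\det(I+H\tilde Q_nH^T).
\end{align*}
Subtract and sum over $n<T$. The boundary term
$2\ent(\xi_T|y^{T-1})-2\ent(\xi_0)$ is at most $O(\log T)$. By Jensen's
inequality, every limit point of the time averages is feasible in
\eqref{eq:program}. So $\bar J_\Sh\le\bar J_\opt\le\bar J_\lin$.

\emph{Step 2: (iii)$\Rightarrow$(ii).} Put $\Sigma_*=AP_*A^T+W$, and write
$Q_*=\sum_jq_jf_jf_j^T$ with $q_j>0$ and $H^THf_j=h_j^2f_j$. By (iii),
\[
\Sigma_*^{1/2}P_*^{-1}\Sigma_*^{1/2}=I+\sum_jh_j^2q_jc_jc_j^T
\]
for orthonormal vectors $c_j$. Take
$F=\sum_j\sqrt{q_j}f_jc_j^T\Sigma_*^{-1/2}$ and the constant filter gain
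$K=P_*F^TH^T$. Then $(\Sigma_*,P_*,Q_*)$ is a fixed point of
\eqref{eq:forward}. The error dynamics have the matrix
$A_*=AP_*\Sigma_*^{-1}$, which is stable because
$A_*\Sigma_*A_*^T\preceq\Sigma_*-W$. This time-invariant policy has cost
$\bar J_\Sh$.

\emph{Step 3: A best linear policy.} Under any linear policy, write
$s_n=\E[s_n|y^{n-1}]+F_ne_n+s_n'$, with $s_n'$ independent of $(x_n,y^{n-1})$.
The first term only wastes energy, and the last wastes energy and adds noise. By
induction, the innovation policy with the same $F_n$ has no larger covariances
and energies. So we may restrict attention to \eqref{eq:forward}, with stage
cost $\ell(\Sigma,F)=\Tr(\Theta P)+\lambda\Tr Q$.

Some linear policy has bounded stage costs. Indeed, in each block of $d$ slots,
the sensor can send the $d$ coordinates of the error at the start of the block,
one at a time, with unit end-to-end gain.

We use the vanishing discount method with concave value functions, as in
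\cite{wu}. Let $\mathcal V_a(\Sigma)$ be the optimal cost with discount factor
$a<1$. Allow arbitrary filter gains, so that
\begin{equation}\label{eq:joseph}
P=(I-KHF)\Sigma(I-KHF)^T+KK^T .
\end{equation}
This does not change the optimum, since the Kalman gain minimizes $P$. It shows
that $\mathcal V_a$ is an infimum of nondecreasing affine functions, and so is
concave and nondecreasing.

Put $U_a=\mathcal V_a-\mathcal V_a(0)$. Since
$\mathcal V_a(0)=a\mathcal V_a(W)$, the number $U_a(W)=(1-a)\mathcal V_a(W)$ is
bounded by a constant $c_1$. Concavity and monotonicity give
\[
0\le U_a(\Sigma)\le c_1\max\{1,\Tr(W^{-1}\Sigma)\}.
\]
Hence, along a sequence $a\to1$, $U_a$ converges locally uniformly on the
positive definite cone to a function $U$, and $(1-a)\mathcal V_a(0)\to g$. The
minimizers in the discounted Bellman equation stay bounded because $\lambda>0$.
In the limit,
\begin{equation}\label{eq:acoe}
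g+U(\Sigma)=\min_F\big\{\ell(\Sigma,F)+U(APA^T+W)\big\}.
\end{equation}

For an innovation policy of finite cost, \eqref{eq:detect} keeps $\Sigma_T$
bounded along a subsequence. So \eqref{eq:acoe} gives $\bar J\ge g$. Call a
sequence $(\Sigma_n,F_n)$ \emph{calibrated} if it attains the minimum in
\eqref{eq:acoe} at every step. Along such a sequence,
$\Phi_n=\Tr(\Omega\Sigma_n)+c_0U(\Sigma_n)$ satisfies
\[
\Phi_{n+1}\le\Phi_n-(1-\vartheta)\Tr(\Omega\Sigma_n)+c_0g+\Tr(\Omega W).
\]
Since $U$ grows at most linearly, $\Phi_n$ is bounded. So $\Sigma_n$, the stage
costs and $F_n$ are bounded, and the average cost converges to $g$. Thus
$\bar J_\lin=g$.

Fix a calibrated sequence starting from $\Sigma_0$. Its error matrices
$A_n=AP_n\Sigma_n^{-1}$ satisfy $A_n\Sigma_nA_n^T\preceq\Sigma_{n+1}-W$. As
$\Sigma_n$ is bounded above and below, their products decay exponentially,
uniformly in the starting time. Therefore \eqref{eq:backward} has a bounded
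solution $(S_n,Z_n)$, given by uniformly convergent series.

\emph{Step 4: (ii)$\Rightarrow$(iii).} Let $\mu$ be a weak limit point of the
empirical laws of $(P_{n-1},P_n,Q_n)$. Let $\bar P$ be the common mean of the
first two coordinates, and $\bar Q$ the mean of the third. Then
$\bar P\preceq A\bar PA^T+W$. The differences
$\phi(P_n)-\log\det(I+HQ_nH^T)$ equal
$\log\det\Sigma_{n+1}-\log\det\Sigma_n$ and so telescope. Hence
\[
\phi(\bar P)\le\int\phi(P)\,d\mu=\int\log\det(I+HQH^T)\,d\mu
\le\log\det(I+H\bar QH^T).
\]
If $g=\bar J_\Sh$, then $(\bar P,\bar Q)=(P_*,Q_*)$, and both inequalities are
equalities. By strict convexity and concavity, along a subsequence
$P_{n-1}\to P_*$, $P_n\to P_*$ and $HQ_nH^T\to HQ_*H^T$. By \eqref{eq:forward},
$\Sigma_nP_n^{-1}$ and $I+HQ_nH^T$ have the same eigenvalues greater than one.
Passing to the limit gives (iii).

\emph{Step 5: (i)$\Rightarrow$(ii).} Define $\beta_n$ by \eqref{eq:beta}, and
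let $\delta_n=\mu_1(\Sigma_nZ_n)-\beta_n$. This measures the failure of
\eqref{eq:alarm}. There are two cases.

\emph{Case A: There are $\delta_*>0$ and $N_1$ such that every $N_1$ consecutive
slots contain one with $\delta_n\ge\delta_*$.} We show that $\bar J_\opt<g$.
Select such slots $n_1<n_2<\cdots$ with gaps between $N_2$ and $N_2+N_1$, where
$N_2$ is chosen below.

In a selected slot, choose a unit-variance linear function $V$ of $e_n$ such
that $\bar e=\E[e_nV]$ satisfies
$\bar e^TZ_n\bar e=\mu_1(\Sigma_nZ_n)$. Take $b$ and $Y$ from
\eqref{eq:detector}, with $\tau=1$ and $\lambda|b|^2=\beta_n+\delta_*/2$. The
detector margin $\delta$ is then bounded away from zero uniformly.

Keep all precoders and filter gains. In each selected slot, the sensor adds
$r\one_{\mathcal E}(b-F_n\bar e)$ to its input, and the controller adds
$r\one_{\mathcal D}(\bar e-K_nHb)$ to its estimate. By full feedback the sensor
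knows the controller's estimate and all past noises. It applies $F_n$ to the
actual prediction error, and it evaluates $V$ on the error of the unmodified
loop.

Let $\chi$ be the sequence of all $(\sqrt\lambda\,s_n,\rho_n)$ in the unmodified
loop. By linearity, the new sequence is $\chi+\sum_i\chi_i$, where
\[
\chi_i=r(\one_{\mathcal E_i}m_{1,i}+\one_{\mathcal D_i}m_{2,i}).
\]
The deterministic sequences $m_{1,i},m_{2,i}$ vanish before $n_i$ and decay
exponentially afterwards, uniformly in $i$. When both events occur, the loop
continues as if $e_n$ had been $e_n-r\bar e$, with the extra pulse $rb$. So
$m_{1,i}+m_{2,i}$ is the vector $m$ of \eqref{eq:superpose}, and
$|\chi(v)|^2=\bar e^TZ_n\bar e$ over the slots from $n_i$ on.

Earlier alarms move the $i$th detector by at most $Cre^{-cN_2}$, for constants
$C,c>0$ independent of $i$, $r$ and $N_2$. For large $N_2$ this is less than
$\delta r/2$. The estimates of Appendix~\ref{app:alarm} then hold uniformly in
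$i$, and they give
\[
\E\big[2\langle\chi,\chi_i\rangle+|\chi_i|^2\big]
\le-\big(\delta_*/2-o(1)\big)r^2\psi(r).
\]
Since $\Pr(\mathcal E_i\cup\mathcal D_i)\le2\psi(r)$, the cross terms satisfy
\[
|\E\langle\chi_i,\chi_j\rangle|\le Cr^2\psi(r)e^{-cN_2|i-j|},\qquad i\ne j .
\]
Choose $N_2$ large and then $r$ large. Each alarm then saves at least
$\delta_*r^2\psi(r)/4$. Truncating the sums at time $T$ changes them by a
bounded amount. Therefore
\[
\bar J_\opt\le g-\frac{\delta_*r^2\psi(r)}{4(N_1+N_2)}<g .
\]

\emph{Case B: Otherwise.} For every $k$ there are $k$ consecutive slots with
$\delta_n<1/k$. Shift these windows to time zero and take a diagonal
subsequence. By the continuity of $U$ and the uniform convergence of the series
for $Z_n$, the limit is a bounded calibrated sequence with $\delta_n\le0$ for
all $n$. We now work with this sequence. It has average cost $g$, and
$Z_n\preceq\beta_n\Sigma_n^{-1}$. The latter is \eqref{eq:alarm} for all linear
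functions of $e_n$, with $\zeta=S_n^{1/2}\varepsilon_n$.

Change one precoder $F_n$, keeping all other precoders and all filter gains
fixed. The covariances given by \eqref{eq:joseph} approach the original ones
exponentially fast. By \eqref{eq:acoe} and the monotonicity and continuity of
$U$, the total change in cost is nonnegative. This total is the change in
$\lambda\Tr Q_n+\Tr(S_nP_n)$. Hence \eqref{eq:v1} holds for linear functions of
$e_n$, with $G=-S_n^{1/2}K_n$. Equation \eqref{eq:v2} holds because $K_n$ is the
Kalman gain.

The computations \eqref{eq:two}, \eqref{eq:squeeze} and Step~4 of
Appendix~\ref{app:nec} use only \eqref{eq:v1}, \eqref{eq:v2} and
\eqref{eq:alarm}. So (M1) and (M2) hold in every slot, and
\eqref{eq:dissipation} is available. Its derivation did not require the source
to start from the same covariance as the matched sequence.

Apply it to a source with $\xi_0\sim\mathcal N(0,\Sigma_*)$, with Gaussian
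observations $\tilde y_n$ of precision $P_*^{-1}-\Sigma_*^{-1}$, and with
$p_n=\Tr Q_*$. Then $\tilde P_n=P_*$ and the rate constraint holds. Summing
gives
\[
T\bar J_\Sh-\sum_{n<T}\ell(\Sigma_n,F_n)
\ge\Tr(Z_0\Delta_0^-)-\Tr(Z_T\Delta_T^-).
\]
By property (a), $\Delta_T^-\preceq\Sigma_*$, so the right side is bounded
below. Dividing by $T$ gives $\bar J_\Sh\ge g$.

Under (i), Case A is impossible, so (ii) holds. This completes the proof.

\end{document}
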